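# A Square-Root Law for the Robustness of Neural Networks to Weight Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing analyses of weight perturbation bound the damage done to a given neural network, and the bounds deteriorate with depth. We ask how much perturbation the best network for a task can survive. Suppose that a classifier uses $k$ bits of working memory and has input margin $r$. For every $\eta>0$, we construct a ReLU network of width $O(k^{1+\eta})$ and polynomial depth that keeps its predictions when an adversary changes every weight by up to $\Omega(rk^{-1/2-\eta})$ times the largest weight in its layer. The input is a raw real vector, and no layer is protected. The exponent $1/2$ is optimal: a larger radius can force exponential width, and every network that tolerates radius $\epsilon$ can be simulated with about $\epsilon^{-2}$ bits beyond its input. We also obtain the optimal exponents for Frobenius and spectral perturbations, and show that weight robustness at these radii needs no more samples than input robustness.

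## 1 Introduction

The weights that a deployed network uses are often not the weights that were trained. Analog hardware realizes them imprecisely, low-voltage memory corrupts them, and an attacker may alter them on purpose. Tsai, Hsu, Chen and Yu [1] modeled this by letting each weight matrix range over an entrywise $\ell_\infty$ ball. They bounded the loss of margin and the robust generalization gap by products of layer norms. Because these errors compound through the layers, they concluded that only small perturbations are workable.

Their analysis leaves open whether the obstacle lies in the bounds, in particular networks, or in the task. Two barriers seem plausible. The first is depth, since fresh errors enter at every layer. The second is width. A perturbation of radius $\epsilon$ moves each pre-activation by up to $\epsilon\|z\|_1$, so a network that keeps $k$ bits in $k$ neurons loses them at $\epsilon\approx1/k$. Replicating neurons does not help, because it scales the signal and $\|z\|_1$ alike.

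We show that both barriers can be passed and that the true limit is $k^{-1/2}$. Our contributions are the following.

- We prove two limits that hold at every depth. A radius well above $r/\sqrt d$ forces exponential width on a simple $d$-dimensional task (Theorem 1). A network that tolerates radius $\epsilon$ has about $\epsilon^{-2}$ bits of usable memory (Theorem 2).
- We attain these limits up to a factor $k^\eta$, for arbitrary classifiers and with almost linear width (Theorem 3). This is the main result. In the spectral norm, it makes weight robustness and input robustness equivalent up to that factor and a polynomial increase in size.
- We derive a robust generalization bound that has no product of norms and no term for the weight adversary (Corollary 1).

## 2 Related Works

### 2.1 Weight Perturbation in Neural Networks

Certificates for a given network under entrywise perturbation appear in [1, 2]. The spectral perturbation lemma of [3] applies at relative radius at most $1/L$ for depth $L$. Training against Frobenius-type perturbations was proposed in [4, 5]. Recent work studies the smallest perturbation that changes a prediction [6] and the complexity of verification under parameter faults [7]. These works analyze or train a network of a prescribed shape. They do not determine the best radius available for a task.

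### 2.2 Fault-Tolerant Computation

Von Neumann [8] treated random gate faults. Zlokapa et al. [9] proved a threshold theorem for neural networks with random noise, and Raviv et al. [10] used codes to protect neurons against a few corrupted inputs.

Gál and Szegedy [11] let an adversary corrupt part of every level of a Boolean circuit. They require correctness only away from the decision boundary, as we do. Computation on encoded data was developed in [12, 13]. Recent schemes tolerate an almost linear number of corrupted bits per step [14], and a constant fraction of corrupted qubits in an encoded simulation [15].

### 2.3 Comparison and Sources of the Techniques

Our setting differs from these adversarial circuit models in two ways. Every neuron is perturbed at once, and the input is an unencoded real vector. A continuous network cannot reliably round such a vector to bits, because the adversary can hold a coordinate at a rounding boundary. This is metastability [16]. We therefore need a self-correcting memory for real vectors, and it must have almost linear length to give the exponent $1/2$. To our knowledge, this memory and Theorem 3 are new.

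We borrow the following ideas.

- Product codes were used for fault-tolerant computation in [12]. Our component code comes from Bourgain's $\Lambda(p)$ theorem [17], and we tensorize its norm bound as in the standard proof of hypercontractivity.
- Our scalar encoding is a grid code [18, 9], computed by iterating the tent map [19].
- Our decoder combines iterated truncation [20] with a one-step Huber estimate [21].
- We use randomized Hadamard rotations [22], the hazard-freeness of monotone circuits [23], and the folklore device of shifted grids.
- Theorem 2 uses Maurey's sampling method, applied to networks in [24], and Adleman's argument for fixing random seeds.

## 3 Main Results

Section 3.1 fixes the model. Section 3.2 shows what an adversary achieves in the first layer alone. Section 3.3 treats all layers and contains the main theorem. Section 3.4 turns to generalization, and Section 3.5 outlines the construction.

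### 3.1 Notation and Preliminaries

**Notation.** We write $\|W\|_{\max}$, $\|W\|_F$ and $\|W\|_\sigma$ for the largest absolute entry, the Frobenius norm and the spectral norm. The ReLU is $\rho$, and $\log$ has base two.

**Networks.** Data satisfy $x\in\mathbb R^d$ and $\|x\|_2\le1$, with labels in $[K]$, $K\ge2$. A network is
$$f_W(x)=W^L\rho(W^{L-1}\cdots\rho(W^1\bar x)),\qquad \bar x=(x,1).$$
There are no other biases, so every parameter is exposed to the adversary. The width is the largest dimension of any $W^l$.

Let $*\in\{\max,F,\sigma\}$. The network is **$(\epsilon,*)$-robust at $(x,y)$** if $[f_{\hat W}(x)]_y>[f_{\hat W}(x)]_{y'}$ for all $y'\ne y$ whenever
$$\|\hat W^l-W^l\|_*\le\epsilon\|W^l\|_*\quad\text{for all }l\in[L].$$
The perturbation may depend on $x$. By homogeneity, each layer can be scaled so that $\|W^l\|_{\max}=1$. The case $*=\max$ is then the all-layer model of [1]. Some normalization is necessary, since otherwise rescaling makes any fixed radius negligible.

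**Classifiers.** Fix $0<r\le1/2$, and let $\mu$ be the largest power of two not exceeding $r/(4\sqrt d)$. The *grid* is $\mu\mathbb Z^d\cap[-2,2]^d$.

A **$(k,S)$-program** has $k$ one-bit cells and a fixed list of $S$ instructions. Each instruction overwrites a cell by a Boolean function of two cells. Initially the cells contain the binary expansion of a grid point, padded with zeros, so $k\ge d$. The program outputs $y$ if $K$ designated cells end with the indicator vector of $y$. It has **margin $r$ at $(x,y)$** if it outputs $y$ at every grid point at distance less than $r$ from $x$.

This covers any architecture evaluated in finite precision. For a dense network of width $w$ with $q$-bit arithmetic, $k=O(wq+d\log(d/r))$ at any depth, because the weights are part of the instructions.

### 3.2 Building Block: Perturbing the First Layer

The *shell task* assigns label 1 to $x$ and label 2 to $(1-2r)x$, for each $x\in\{\pm d^{-1/2}\}^d$. Comparing the input norm with $1-r$ solves it with margin $r$ and memory $O(d\log(d/r))$.

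**Theorem 1 (first-layer perturbation).** *If a network of width $m$ and any depth is $(\epsilon,*)$-robust at all examples of the shell task, then*
$$\epsilon<2r\sqrt{\frac{2\ln(2m)}d}\quad(*=\max),\qquad \epsilon<\frac{2r}{\sqrt d}\quad(*=F),\qquad \epsilon<2r\quad(*=\sigma).$$
*In particular, entrywise radius $\epsilon$ requires $m>\frac12\exp\big(\epsilon^2d/(8r^2)\big)$.*

*Proof:* See Appendix A.1.

The spectral limit applies to every task.

**Lemma 1 (weight robustness implies input robustness).** *A network that is $(\epsilon,\sigma)$-robust at $(x,y)$ predicts $y$ at every point within distance $\epsilon$ of $x$.*

*Proof:* See Appendix A.1.

### 3.3 General Setting: Perturbing All Layers

#### 3.3.1 Robustness Limits Memory

**Theorem 2 (memory bound).** *Let $0<\epsilon\le1$. For every network of width $m$ and depth $L$, there is a $(k,S)$-program with*
$$k=O\big(d\log(d/r)+K+\epsilon^{-2}\log^2(2m)\big),\qquad S=\mathrm{poly}(m,L,1/\epsilon,1/r),$$
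*that outputs $y$ at every grid point $x$ such that the network is $(\epsilon,\max)$-robust at $(x,y)$.*

*Proof:* See Appendix A.2.

Suppose that every polynomial-length program for a task needs $k$ bits, where $k$ is much larger than the input and output lengths. Then no polynomial-size network for that task tolerates a radius above $k^{-1/2}$, up to logarithms.

#### 3.3.2 The Limits Are Attained

**Theorem 3 (square-root law).** *For every $\eta>0$ there are $c,C>0$ with the following property. Let $\Pi$ be a $(k,S)$-program with $K\le k^c$ and $\log(S/r)\le k^c$. There is a network $f_\Pi$ of width at most $Ck^{1+\eta}$ and depth at most $(Sk/r)^C$ such that, at every $(x,y)$ with $\|x\|_2\le1$ where $\Pi$ has margin $r$, the network is $(\epsilon_*,*)$-robust for all three norms, with*
$$\epsilon_{\max}=\epsilon_F=\frac{r}{Ck^{1/2+\eta}},\qquad \epsilon_\sigma=\frac{r}{Ck^{\eta}}.$$

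*Proof:* See Appendix B.

The radii do not depend on the length of the computation, which may be as large as $2^{\Omega(k^c)}$. By Theorem 1, none of the three exponents of $k$ can be improved beyond removing $\eta$.

As an example, take classifiers of width $O(d)$, polynomial depth and polylogarithmic precision, with $K$ and $r$ fixed. At entrywise radius $d^{-1/2-\eta}$, all of them have robust versions of width $d^{1+\eta}$ for large $d$. At radius $d^{-1/2+\eta}$, one of them needs width $\exp(\Omega(d^{2\eta}))$.

### 3.4 Robust Risk and Generalization Bound

Let $R(f_\Pi)$ be the probability that $f_\Pi$ fails to be robust at a fresh example, at the radii of Theorem 3. Let $R_n(\Pi)$ be the fraction of $n$ i.i.d. examples at which $\Pi$ lacks margin $r$.

**Corollary 1 (generalization under weight perturbation).** *Let $\mathcal H$ be a finite class of programs as in Theorem 3. With probability at least $1-\delta$, every $\Pi\in\mathcal H$ satisfies*
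$$R(f_\Pi)\le R_n(\Pi)+\sqrt{\frac{\ln(|\mathcal H|/\delta)}{2n}}.$$

*Proof:* By Theorem 3, $R(f_\Pi)$ is at most the probability that $\Pi$ lacks margin $r$. Apply Hoeffding's inequality and a union bound. ∎

The same pointwise comparison transfers any other bound on the input-robust risk of $\Pi$. In contrast to [1, Theorem 4], no complexity term is added for the weight adversary.

### 3.5 Design of the Robust Network

After a rotation, the entries of a width-$m$ layer are about $m^{-1/2}$ times its spectral norm. An entrywise perturbation of radius $\epsilon$ then acts as Euclidean noise of relative size about $\epsilon\sqrt m$. It therefore suffices to tolerate relative noise $rk^{-\eta}$ at width $k^{1+\eta}$.

We store a real vector as the Fourier coefficients of a function, and we store each value of that function in a multiscale periodic code. A correction procedure reduces the distance to the set of valid encodings from $\delta$ to $O(\delta^\kappa)$, where $\kappa>1$.

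Errors along that set cannot be detected, so the stored vector drifts by a constant in each round. We outrun the drift by repeatedly doubling the vector. The network then keeps a fixed nearby copy of the input for the whole computation. It runs the program on $2d+1$ shifted roundings of this copy, at most $d$ of which can be metastable, and takes a majority.

## 4 Conclusion

The largest entrywise weight perturbation that a network can survive scales as the inverse square root of the memory its task requires, up to an arbitrarily small loss in the exponent. Depth imposes no further limit in the range considered.

The result concerns existence. The construction is nonuniform, its constants are large, and it increases depth polynomially. We report no experiments. It remains open whether the factor $k^\eta$ can be made logarithmic and whether training can find comparable networks.

---

# Appendix

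## A Limits on the Radius

### A.1 Proofs of Theorem 1 and Lemma 1

Let $A$ consist of the first $d$ columns of $W^1$. For $x\in\{\pm d^{-1/2}\}^d$, perturb $A$ by $\Delta=-2r(Ax)x^T$. On input $x$, the perturbed network gives the output of the original network on $(1-2r)x$, which has the other label. Hence $\|\Delta\|_*>\epsilon\|W^1\|_*$ for every such $x$.

For uniformly random $x$, each coordinate of $Ax$ is subgaussian with variance proxy $\|W^1\|_{\max}^2$. Therefore
$$\mathbb E\|\Delta\|_{\max}=\frac{2r}{\sqrt d}\,\mathbb E\|Ax\|_\infty\le2r\sqrt{\frac{2\ln(2m)}d}\,\|W^1\|_{\max}.$$
Also $\mathbb E\|\Delta\|_F^2=4r^2\|A\|_F^2/d$ and $\|\Delta\|_\sigma\le2r\|A\|_\sigma$. This proves Theorem 1.

For Lemma 1, take $\Delta=W^1(\bar x'-\bar x)\bar x^T/\|\bar x\|_2^2$. Then $(W^1+\Delta)\bar x=W^1\bar x'$ and $\|\Delta\|_\sigma\le\|x'-x\|_2\|W^1\|_\sigma$. ∎

### A.2 Proof of Theorem 2

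Scale each layer so that $\|W^l\|_{\max}=1$. Round its entries to multiples of $1/Q$, where $Q=\lceil1/\epsilon\rceil$. The resulting matrix $\bar W^l$ has entries in $[-1,1]$, and rounding uses at most half of the budget.

Let $z\ge0$ be a nonzero input to a layer $l\ge2$. Draw $s=\lceil8\epsilon^{-2}\ln(4m)\rceil$ independent indices $j_t$ from the distribution $z/\|z\|_1$, and put $z'=\frac{\|z\|_1}s\sum_t\mathbf e_{j_t}$. By Hoeffding's inequality, with probability at least $1/2$,
$$\|\bar W^l(z'-z)\|_\infty\le\tfrac\epsilon2\|z\|_1.\tag{1}$$
When (1) holds, the matrix $\hat W^l=\bar W^l+\bar W^l(z'-z)\mathbf 1^T/\|z\|_1$ is an allowed perturbation, and $\hat W^lz=\bar W^lz'$.

Thus replacing each hidden vector by such a sample is a legal run of the adversary. At a robust example this run returns the right label, and in particular no hidden vector vanishes. By homogeneity, the factor $\|z\|_1/s$ can be dropped.

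The program stores the input, the current list of $s$ indices, and a candidate for the next list. Up to scale, the next hidden vector is the integer vector $\rho(Q\bar W^l\sum_t\mathbf e_{j_t})$. In the first layer it is $\rho(Q\bar W^1\bar x/\mu)$. Its entries are polynomially bounded, and each can be recomputed when needed in logarithmic space.

It remains to remove the randomness. A seed $(u_1,\dots,u_s)\in[0,1)^s$ selects as $j_t$ the first index at which the partial sum of $z$ exceeds $\lfloor u_t\|z\|_1\rfloor$. For a fixed seed, these thresholds form a table of polynomial size.

There are at most $Z=Lm^s+(5/\mu)^d$ situations in which a sample is needed. By a union bound, some collection of $\lceil\log Z\rceil+1$ seeds contains a successful seed for each of them. The program tries these seeds in turn and tests (1). This has the stated length and memory. ∎

## B Proof of Theorem 3

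### B.1 Parameters and the Code

Fix $p\in(2,4]$ and an integer $u\ge1$, to be chosen from $\eta$ at the end. Put $c=1/u$ and $\kappa=2-2/p$. Then $1<\kappa\le3/2$ and $2\kappa\le p$.

Let $k'=6kK$, let $b$ be the least power of two with $b^{2u/p}\ge k'$, and let $N=b^u$. Then
$$k^{1/u}\le b\le2(k')^{2/u},\qquad N\le2^u(k')^{p/2}.\tag{2}$$

We use Bourgain's theorem [17]: *for $p>2$, any $b$ orthonormal functions bounded by 1 on a probability space contain at least $b^{2/p}$ functions whose span $U$ satisfies*
$$\|g\|_p\le C_p\|g\|_2\quad\text{for all }g\in U.\tag{3}$$
Apply it to the characters of $\mathbb F_2^{\log b}$, and call the selected set $\Sigma$. Let $P$ be the orthogonal projection onto $U$.

The elements of $\Gamma=(\mathbb F_2^{\log b})^u$ are *sites*. A *line in direction $i$* is obtained by varying only the $i$-th component. The elements of $\Sigma^u$ are *addresses*, and there are at least $k'$ of them. Each address $j$ gives a product character $\chi_j:\Gamma\to\{\pm1\}$. For $X\in\mathbb R^{\Sigma^u}$, put
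$$F_X=\sum_jX_j\chi_j.$$

Norms of functions on $\Gamma$ or on a line use the uniform probability measure, so $\|F_X\|_2=\|X\|_2$. Let $P_i$ apply $P$ on every line in direction $i$. The space $\mathcal V=\{F_X\}$ is the range of $P_u\cdots P_1$, and its members restrict to elements of $U$ on every line.

A small constant $\delta=\delta(p,u)$ is fixed in B.6, and $\tau$ is the largest power of two not exceeding $\delta^2$. We use these conventions:

- $C$ denotes constants that depend only on $p$ and $u$, and not on the choice of $\delta$.
- $\mathrm{poly}(b)$ denotes a bound $C'b^{C_0}$, where $C'$ may depend on $p,u,\delta$ but **the exponent $C_0$ is absolute**.
- $R=2^{J-2}$ is the range of stored values. It is fixed in B.7, with $J\le\mathrm{poly}(b)$ and $R\ge2\sqrt N$.
- $\langle t\rangle=\min(|t|,1)$.

### B.2 From Weight Perturbations to Additive Noise

Let $\operatorname{sat}(t)=\rho(t)-\rho(t-1)$. A *saturating network* starts from $h^0=\sqrt N\,x$ and computes
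$$h^l=\operatorname{sat}(V^lh^{l-1}+v^l+n^l),$$
with sat omitted in the last layer. It is *$B$-bounded* if all widths are at most $BN$, $\|V^l\|_\sigma\le B$ and $\|v^l\|_2\le B\sqrt N$. A run is *$\beta$-noisy* if the vectors $n^l$ are arbitrary subject to $\|n^l\|_2\le\beta\sqrt N$.

**Lemma 2.** *Let $B\ge1\ge\beta$. For every $B$-bounded saturating network there is a ReLU network of twice the depth and width $m=O(BN)$, with*
$$\|W^l\|_\sigma=O(B),\qquad\|W^l\|_{\max}=O\big(B\sqrt{\log m/m}\big),$$
*and the following property. If every layer is perturbed by spectral norm at most $t=c_0\beta/B^5$, then the output is a positive multiple of the output of a $\beta$-noisy run. Here $c_0>0$ is absolute.*

*Proof.* Define linear maps of norm $O(B)$ by
$$M^l(s_1,s_2,s_0)=\Big(w,\;w-\tfrac{s_0}{\sqrt N}\mathbf 1,\;s_0\Big),\qquad w=V^l(s_1-s_2)+\tfrac{s_0}{\sqrt N}v^l.$$
In the first layer $s_2$ is absent, and in the last layer only $w$ is output.

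Let $m/2$ be the least power of two that is at least all dimensions of these maps. For each $l$, let $H$ consist of as many columns of the normalized Hadamard matrix of order $m/2$ as $M^l$ has, each multiplied by a random sign. Then $H^TH=I$. By Hoeffding's inequality and a union bound, some choice of signs gives $\|M^lH^T\|_{\max}=O(B\sqrt{\log m/m})$.

Implement $M^l$ by the two layers
$$\begin{pmatrix}H\\-H\end{pmatrix}\quad\text{and}\quad\big(M^lH^T,\;-M^lH^T\big),$$
with a ReLU between them. Under perturbation, this pair maps $s$ to $M^ls$ plus an error of norm $O(tB\|s\|_2)$.

We claim inductively that the input to the $l$-th pair is a positive multiple of a vector $s=(s_1,s_2,1)$ with
$$\|s\|_2\le9B^{3/2},\qquad\|\sqrt N(s_1-s_2)-h^{l-1}\|_2\le\frac{\beta\sqrt N}{2B},$$
where $h^{l-1}$ comes from a $\beta$-noisy run. This holds for $s=\bar x$.

Given the claim for $l$, we have $\sqrt Nw=V^lh^{l-1}+v^l+n^l$ with $\|n^l\|_2\le\beta\sqrt N/2$. Since $\|h^{l-1}\|_2\le\sqrt{BN}$, we also have $\|M^ls\|_2\le8B^{3/2}$. The perturbation adds an error $O(tB^{5/2})$. After division by the last coordinate, the result is within $O(tB^4)\le\beta/(4B)$ of $M^ls$. Applying $\rho$ gives the claim for $l+1$, with $h^l=\operatorname{sat}(\sqrt Nw)$. In the last layer, the unused half of the noise budget absorbs the error. ∎

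It remains to build a $\mathrm{poly}(b)$-bounded saturating network that is correct for $\beta=r/\mathrm{poly}(b)$.

### B.3 Local Computation

**Lemma 3.** *Let $\varphi:\tau\mathbb Z^n\cap[-1,1]^n\to[0,1]^{n'}$ be computed by a Boolean circuit of size $\mathrm{poly}(b)$, with $n,n'\le\mathrm{poly}(b)$. There is a network of sat units, with size and coefficients $\mathrm{poly}(b)$, such that the following holds. For each $z\in[0,1]^n$ there is a random point $\tilde z$ with $\|\tilde z-z\|_\infty\le2\tau$, whose law depends only on $z$. If every noise entry has magnitude at most $\tau$, then the output on $z$ is within $3\tau$ of $\mathbb E\varphi(\tilde z)$ in every coordinate.*

*Proof.* Use $n_1=n/\tau$ copies, indexed by $0\le j<n_1$. Copy $j$ compares each $z_t$ with the thresholds $\theta\in\tau(\mathbb Z+j/n_1)\cap[-1,2]$, using the units
$$\operatorname{sat}\Big(\tfrac12+\tfrac{4n_1}\tau(z_t-\theta)\Big).$$
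Despite the noise, such a unit gives the exact comparison bit unless $|z_t-\theta|<\tau/(2n_1)$. The thresholds of all copies together have spacing $\tau/n_1$. So each coordinate spoils at most one copy, and at most a fraction $\tau$ of the copies is spoiled.

An unspoiled copy determines $\tilde z_t=\tau\lfloor z_t/\tau-j/n_1\rfloor$ for all $t$. It computes $\varphi(\tilde z)$, rounded to multiples of $\tau$ and written in unary. For this it uses $\operatorname{sat}(5-3s-3s')$ as NAND and $\operatorname{sat}(3s-1)$ as a wire. Both are exact on bits under the allowed noise.

A final layer averages the outputs of the copies. Take $\tilde z$ from a uniformly random unspoiled copy. Rounding, spoiled copies and the final noise each cost at most $\tau$. ∎

Each site will carry $\mathrm{poly}(b)$ neurons. A **step** partitions $\Gamma$ into blocks of at most $b$ sites and applies Lemma 3 in every block, with the circuits padded to equal depth. Its layers are block diagonal, so they are $\mathrm{poly}(b)$-bounded.

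In each layer, at most $\beta^2N/\tau^2$ noise entries exceed $\tau$ in magnitude. For $\beta\le1/\mathrm{poly}(b)$, the blocks that meet such an entry during the step therefore contain at most a fraction $\tau^4$ of the sites. All outputs lie in $[0,1]$. Consequently, the output at site $\gamma$ is within $\omega(\gamma)$ of the expectation in Lemma 3, where
$$\|\omega\|_p\le\|\omega\|_4\le4\tau.$$
The randomness here only describes an average over copies. The network is deterministic.

### B.4 Storing Real Numbers

Let $\operatorname{tri}(t)=\operatorname{dist}(t,\mathbb Z)$ and $q(t)=(\operatorname{tri}(t),\operatorname{tri}(t+\frac14))$. The map $q$ is a bi-Lipschitz parametrization by $\mathbb R/\mathbb Z$ of the boundary of a square centered at $(\frac14,\frac14)$. Define
$$\Phi(y)=\big(q(2^{-j}y)\big)_{j=0}^J,\qquad\text{so that}\qquad\|\Phi(y)-\Phi(y')\|_\infty\le\langle y-y'\rangle.$$

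To decode a vector $z$, project its $j$-th pair radially onto that boundary to get a phase $t_j\in\mathbb R/\mathbb Z$. At the center, take $t_j=0$. Let $y_J$ be the element of $2^J(t_J+\mathbb Z)$ nearest to 0. For $j<J$, let $y_j$ be the element of $2^j(t_j+\mathbb Z)$ nearest to $y_{j+1}$. Set $\operatorname{dec}(z)=y_0$.

There is an absolute $a_0>0$ such that $\|z-\Phi(y)\|_\infty\le a_0$ makes every phase error at most $1/8$, with the phases Lipschitz in $z$. Suppose also that $|y|\le R$. Since $2^j/8+2^{j+1}/8<2^j/2$, downward induction shows that $y_j-y$ equals $2^j$ times the $j$-th phase error. Hence, on this ball around $\Phi(y)$,
$$\operatorname{dec}\text{ is }O(1)\text{-Lipschitz},\qquad\operatorname{dec}(\Phi(y))=y,\qquad|\operatorname{dec}(z)-y|\le\tfrac18.\tag{4}$$

A **register** is a family $z=(z_\gamma)_{\gamma\in\Gamma}$ with $z_\gamma\in[0,1]^{2J+2}$. Its *profile* relative to $G:\Gamma\to\mathbb R$ is
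$$a_G(\gamma)=\|z_\gamma-\Phi(G(\gamma))\|_\infty,$$
and its *error* relative to $G$ is $\|a_G\|_2$.

Within a step, the *reading* $Y_\gamma$ is $\operatorname{dec}(\tilde z_\gamma)$ rounded to a multiple of $\tau$. A circuit of size $\mathrm{poly}(b)$ computes it by rational arithmetic. If $\|G\|_\infty\le R$, then every possible reading satisfies
$$\langle Y_\gamma-G(\gamma)\rangle\le O(1)\,(a_G(\gamma)+\tau).\tag{5}$$
This follows from (4) when $a_G(\gamma)+2\tau\le a_0$, and it is trivial otherwise.

Suppose that a step writes $\Phi(Z_\gamma)$, where $Z_\gamma$ is a function of the readings in the block. By convexity, the new profile relative to any $G'$ satisfies
$$a'_{G'}(\gamma)\le\mathbb E\langle Z_\gamma-G'(\gamma)\rangle+\omega(\gamma).\tag{6}$$

### B.5 Error Correction

Let $\operatorname{clip}_\theta$ truncate each value to $[-\theta,\theta]$.

**Lemma 4 (decoding one line).** *There is a map $D:\mathbb R^b\to U$, computed exactly on readings by a circuit of size $\mathrm{poly}(b)$, with the following property. Let $F\in U$ with $\|F\|_\infty\le R$, let $Y=F+\xi$, and put $\alpha=\|\langle\xi\rangle\|_2$. Then*
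$$\|\langle D(Y)-F\rangle\|_p\le C(\alpha+\tau),\tag{7}$$
$$\|\langle D(Y)-F-P\operatorname{clip}_1\xi\rangle\|_2\le C(\alpha^\kappa+\tau).\tag{8}$$

*Proof.* Choose $s_0\in(0,1]$ with $C_p(8s_0^2)^{1/2-1/p}\le1/4$. Let $\theta_0$ be the least power of two above $R/s_0$, and put $\theta_t=\max(1,2^{-t}\theta_0)$. Starting from $v_0=0$, iterate
$$v_{t+1}=v_t+P\operatorname{clip}_{\theta_t}(Y-v_t).$$
Let $D(Y)$ be the iterate reached $\log(1/\tau)+1$ iterations after $\theta_t$ first equals 1. The entries of $P$ lie in $\mathbb Z/b$, so all numbers are dyadic with $\mathrm{poly}(b)$ bits.

Both claims are trivial if $\alpha>s_0/4$, so assume $\alpha\le s_0/4$. Put $g_t=v_t-F\in U$. Then
$$g_{t+1}=P\operatorname{clip}_{\theta_t}\xi+Pw_t,\qquad w_t=g_t+\operatorname{clip}_{\theta_t}(\xi-g_t)-\operatorname{clip}_{\theta_t}\xi.$$
Pointwise we have $|w_t|\le|g_t|$. Moreover, $w_t=0$ wherever $|\xi|$ and $|g_t|$ are both at most $\theta_t/2$. Chebyshev's inequality, Hölder's inequality and (3) therefore give
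$$\|w_t\|_2\le C_p\|g_t\|_2\Big(4\alpha^2+4\|g_t\|_2^2/\theta_t^2\Big)^{1/2-1/p}.\tag{9}$$

The bound $\|g_t\|_2\le s_0\theta_t$ holds at $t=0$. If it holds at $t$, then by (9),
$$\|g_{t+1}\|_2\le\theta_t\alpha+\tfrac14\|g_t\|_2\le s_0\theta_t/2,$$
so it holds at $t+1$.

Once $\theta_t=1$, the same recursion gives $\|g_t\|_2\le2\alpha+\tau$ for the last two iterates. With (3), this proves (7). In the last iteration, (9) gives $\|w_t\|_2\le C(\alpha+\tau)^\kappa$, which proves (8). ∎

A **sweep** consists of $u$ steps. The $i$-th step reads each line in direction $i$, applies $D$, and writes the result through $\Phi$.

**Lemma 5 (self-correction).** *Let $F\in\mathcal V$ with $\|F\|_\infty\le R/2$. Suppose that a register has error at most $\delta_1\le1$ relative to $F$, and that $\tau\le\min(\delta_1^2,a_0/4)$. After two noisy sweeps, it has error at most $C\delta_1^\kappa$ relative to some $F'\in\mathcal V$ with $\|F'-F\|_2\le C\delta_1$.*

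*Proof.* **The first sweep turns an $L^2$ bound into an $L^p$ bound.** Let $a^{(i)}$ be the profile relative to $F$ after $i$ steps. By (5), (6) and (7), each line in direction $i$ satisfies
$$\|a^{(i)}\|_{L^p(\text{line})}\le C\|a^{(i-1)}\|_{L^2(\text{line})}+C\tau+\|\omega\|_{L^p(\text{line})}.$$
Define the mixed norms
$$|a|_i=\Big(\mathbb E_{\gamma_{i+1},\dots,\gamma_u}\big(\mathbb E_{\gamma_1,\dots,\gamma_i}|a|^p\big)^{2/p}\Big)^{1/2}\le\|a\|_p.$$
Take the $L^p$ norm of the line inequality over $\gamma_1,\dots,\gamma_{i-1}$, and then the $L^2$ norm over $\gamma_{i+1},\dots,\gamma_u$. Minkowski's inequality $\|\cdot\|_{L^p(L^2)}\le\|\cdot\|_{L^2(L^p)}$ gives
$$|a^{(i)}|_i\le C|a^{(i-1)}|_{i-1}+C\tau.$$
Thus the profile $a=a^{(u)}$ satisfies $\|a\|_p\le C\delta_1$.

**The second sweep is almost linear.** Let $z$ be the register after the first sweep. Define
$$e_0(\gamma)=\big(\operatorname{dec}(z_\gamma)-F(\gamma)\big)\,\mathbf 1[a(\gamma)\le a_0/2],\qquad e_i=P_ie_{i-1}.$$
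By (4), $|e_0|\le\min(1,Ca)$. By (3), each $P_i$ has norm at most $C_p$ on $L^p$. Hence
$$\|e_i\|_p\le C\delta_1,\qquad\|e_i\|_\infty\le\sqrt N\|e_0\|_2\le R/2.\tag{10}$$

Let $h_i(\gamma)$ be the largest value of $\langle Y_\gamma-F(\gamma)-e_i(\gamma)\rangle$ over the possible readings after $i$ steps of the second sweep. We show by induction that $\|h_i\|_2\le C\delta_1^\kappa$.

By (4), $h_0\le C\tau+\mathbf 1[a>a_0/2]$. Markov's inequality gives $\|h_0\|_2\le C(\tau+\delta_1^{p/2})\le C\delta_1^\kappa$.

In step $i$, fix a line and a reading on it, and put $\xi=Y-F$. Pointwise,
$$|\operatorname{clip}_1\xi-e_{i-1}|\le2h_{i-1}+|e_{i-1}|^\kappa,\qquad\langle\xi\rangle^\kappa\le2h_{i-1}+2|e_{i-1}|^\kappa.$$
Jensen's inequality gives $\alpha^\kappa\le\|\langle\xi\rangle^\kappa\|_2$. Since $P$ is a contraction on $L^2$, (8) yields, with norms taken on the line,
$$\|\langle D(Y)-F-e_i\rangle\|_2\le C\big(\|h_{i-1}\|_2+\||e_{i-1}|^\kappa\|_2+\tau\big).$$

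Take the root mean square over the lines and apply (6). Because $2\kappa\le p$, (10) gives $\||e_{i-1}|^\kappa\|_2\le C\delta_1^\kappa$ on $\Gamma$. So the new register has error at most $C\delta_1^\kappa$ relative to $F+e_i$. By (5) and (10), the same bound holds for $\|h_i\|_2$, with a larger $C$.

There are only $u$ steps, so the constants stay bounded in terms of $p$ and $u$. Finally $e_u\in\mathcal V$, and we take $F'=F+e_u$. ∎

### B.6 Computing on the Stored Vector

We use three registers: a memory and two scratch registers. A register **holds** $X$ if its error relative to $F_X$ is at most $\delta$. The choice of $R$ in B.7 ensures $\|F_X\|_\infty\le R/2$ for every vector that occurs.

A **round** first brings each register to error at most $C_1\delta$ relative to an intended vector, and then applies two sweeps to each register. Registers that are not being changed are copied in the first part. Here $C_1$ is an absolute constant, large enough for the rounds described below.

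Apply Lemma 5 with $\delta_1=C_1\delta$. Since $\kappa>1$, a small enough $\delta$ gives:

> After a round, every register holds a vector within Euclidean distance $1/20$ of its intended vector.

We fix $\delta$ so that this holds and so that the quantity in (11) below is at most $1/20$.

**Linear rounds.** For $g\in\Gamma$, define $(T_gX)_j=\chi_j(g)X_j$. Then $F_{T_gX}(\gamma)=F_X(\gamma+g)$. Suppose that $X$ and $X'$ are held, possibly by the same register, and let $\lambda,\lambda'\in\{0,\pm\frac12,\pm1\}$. One step on the blocks $\{\gamma,\gamma+g\}$ writes $\lambda X+\lambda'T_gX'$ to any register. By (5) and (6), its error is $O(\delta)$. So this is a round, and it includes copying, adding, subtracting and doubling.

**Isolating an address.** Let $\ell=\log N$. For a fixed address $j$, apply $\frac12(I+\chi_j(g)T_g)$ for the $\ell$ elements $g$ of a basis of $\Gamma$. These are orthogonal projections whose product is the projection onto coordinate $j$. The register therefore passes from $X$ to a vector within $\ell$ of $X_j\mathbf e_j$.

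Let $\Lambda$ be a power of two and let $\zeta>0$ satisfy $\zeta\Lambda\ge\ell/\delta$. Both are fixed in B.7.

**Lemma 6 (one instruction).** *Suppose that the memory holds $X$. Let $i,i',j$ be addresses, and let $\psi:\mathbb R^2\to\{0,1\}$ be computed on dyadic arguments of $\mathrm{poly}(b)$ bits by a circuit of size $\mathrm{poly}(b)$. After $C(\ell+\log\Lambda)$ rounds, the memory holds a vector within $C(\ell+\log\Lambda)$ of*
$$X+(\Lambda y'-X_j)\mathbf e_j,\qquad\text{for some }y'\in[-\tfrac1{10},\tfrac{11}{10}].$$
*If $\psi$ equals a constant $\psi_0$ on the $\ell_\infty$ ball of radius $\zeta$ about $(X_i,X_{i'})/\Lambda$, then $|y'-\psi_0|\le3/20$.*

*Proof.* Copy the memory into the scratch registers and isolate $i$ and $i'$. They now hold vectors $A$ and $A'$ within $C\ell$ of $X_i\mathbf e_i$ and $X_{i'}\mathbf e_{i'}$.

In one step, each site $\gamma$ takes its readings $Y_\gamma,Y'_\gamma$ of these registers and evaluates
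$$\psi\big(\chi_i(\gamma)Y_\gamma/\Lambda,\ \chi_{i'}(\gamma)Y'_\gamma/\Lambda\big).$$
Let $y\in[0,1]$ be the average of the outputs of this step over all sites.

By (5) and Chebyshev's inequality, all readings are within $1/2$ of $F_A$ and $F_{A'}$ outside a set of density $C\delta^2$. Outside a further set of density $C(\ell/\zeta\Lambda)^2\le C\delta^2$, these two functions are within $\zeta\Lambda/2$ of $X_i\chi_i$ and $X_{i'}\chi_{i'}$. So, if $\psi$ is constant on the stated ball,
$$|y-\psi_0|\le C\delta^2+4\tau\le\tfrac1{20}.\tag{11}$$

The rest of the argument does not use this constancy. An averaging layer, which has spectral norm 1, delivers $y$ to every site with root mean square error at most $\beta\le\tau$. In one more step, site $\gamma$ multiplies its copy by $\chi_j(\gamma)$ and writes it through $\Phi$ to the first scratch register. The error relative to $y\chi_j$ is $O(\tau)$. Two sweeps complete this round, and the register holds a vector within $1/20$ of $y\mathbf e_j$.

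Double this register $\log\Lambda$ times. The drifts form a geometric sum, so the result is within $\Lambda/10$ of $\Lambda y\mathbf e_j$. Isolating $j$ gives a vector within $\ell$ of $\Lambda y'\mathbf e_j$, where $|y'-y|\le1/10$.

Finally, copy the memory to the second scratch register and isolate $j$ there. Subtract the second scratch register from the memory, and add the first. The remaining errors are at most $C$ times the number of rounds. ∎

### B.7 The Complete Network

**Loading the input.** Identify the coordinates of $x$ with $d$ addresses. Let $\Lambda_0\in[1/r,2/r]$ and $H\in[1/\delta,2/\delta]$ be powers of two. The linear map $\sqrt Nx\mapsto(F_x(\gamma))_\gamma$ has spectral norm 1. The value $s=F_x(\gamma)/H$ lies in $[-1,1]$ outside a set of sites of density $\delta^2$.

Each coordinate of $\Phi(\Lambda_0F_x(\gamma))$ has the form $\operatorname{tri}(2^is+\phi)$ with $2^i\le H\Lambda_0$.

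- If $i\le0$, then on $[-1,1]$ this is an affine combination of $O(1)$ sat units with bounded coefficients.
- If $i>0$, first compute $\operatorname{tri}(s+2^{-i}\phi)$ in that way. Then apply the map $t\mapsto2\operatorname{sat}(t)-\operatorname{sat}(4t-1)$ a total of $i$ times. This map is 2-Lipschitz on $\mathbb R$ and sends $\operatorname{tri}(t)$ to $\operatorname{tri}(2t)$.

Pad these computations to equal depth. There are $\mathrm{poly}(b)$ layers, and the noise of each is amplified by at most $O(H\Lambda_0)$. For $\beta\le r/\mathrm{poly}(b)$, the memory therefore has error at most $2\delta$ relative to $F_{\Lambda_0x}$. This is the only place where $\beta$ needs the factor $r$.

Set the scratch registers to $\Phi(0)$ and complete the round. Then double the memory $\log(\Lambda/\Lambda_0)$ times. It now holds a vector $X^0$ with
$$\|X^0/\Lambda-x\|_2\le\frac{1}{10\Lambda_0}\le\frac r{10}.$$
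Let $x'$ be the restriction of $X^0/\Lambda$ to the input addresses. These addresses are never overwritten.

**Choice of scale.** Below we execute $T=\mathrm{poly}(S,k,1/r)$ instructions by Lemma 6. Put $\zeta=\mu/(8(2d+1))$. Choose a power of two $\Lambda\ge\Lambda_0$, polynomial in $S$, $k$ and $1/r$, such that
$$CT(\ell+\log\Lambda)\le\delta\zeta\Lambda.$$

The *nominal value* of an address $j$ is the number $y'$ last written to it, or $X^0_j/\Lambda$ if it has not been written. By Lemma 6, at the start of each instruction the memory divided by $\Lambda$ is within $\zeta$ of the vector of nominal values.

All held and intended vectors have norm at most $4\Lambda\sqrt N$, so their functions are bounded by $4\Lambda N$. We take $R=8\Lambda N$. Then $J=O(\log(Sk/r))\le\mathrm{poly}(b)$, by (2) and the hypothesis $\log(S/r)\le k^{1/u}$.

**Running the program.** Call an address *clean* if its nominal value is within $3/20$ of a bit. A Boolean instruction compares its arguments with $1/2$ and applies the desired function. Since $3/20+2\zeta<1/2$, Lemma 6 gives four facts:

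1. Boolean instructions are correct and clean on clean arguments.
2. Constant instructions always give the correct clean result.
3. AND with a clean 0 gives a clean 0, and OR with a clean 1 gives a clean 1, whatever the other argument is.
4. Comparing input coordinate $t$ with a threshold $\theta$ gives the correct clean bit if $|x'_t-\theta|>2\zeta$.

For each shift $j=0,\dots,2d$ in turn, do the following. Reset a workspace of $k$ addresses. For each coordinate $t$, compare $x'_t$ with the thresholds $\mu\big(i+\frac j{2d+1}\big)$, for $|i\mu|\le2$ in increasing order. Whenever $x'_t$ is at least the threshold, overwrite the $t$-th input field of the workspace by the binary expansion of $i\mu$. This takes one Boolean instruction per bit. Then run $\Pi$ and save its $K$ output bits. In total we use at most $d+k+(2d+1)K+1\le k'$ addresses.

The thresholds of all shifts together have spacing $8\zeta$. Each coordinate is within $2\zeta$ of at most one of them, so at least $d+1$ shifts have only correct clean comparisons. For such a shift, the workspace receives a grid point $x''$ with
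$$\|x''-x\|_2\le2\mu\sqrt d+r/10<r.$$
If $\Pi$ has margin $r$ at $(x,y)$, the saved bits of this shift are clean and equal the indicator vector of $y$.

For each class, sort its $2d+1$ saved bits in place with AND and OR comparators, and take the middle one. Suppose that a majority of these bits are clean 1s. Consider the Boolean run in which all other inputs are replaced by 0. By facts 1 and 3 and induction, every wire that equals 1 in this run is a clean 1 in the actual run. In particular, the middle output is a clean 1. The argument for a majority of clean 0s is symmetric. The $K$ middle bits are thus clean and equal the indicator vector of $y$.

**Output.** For each class, run the proof of Lemma 6 up to the averaging layer, with $\psi$ comparing the middle bit with $1/2$. Keep the average in an extra neuron at each site, and complete the round by two sweeps. By (11), the average is within $1/20$ of the correct bit.

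Since $K\le b$, these neurons are copied through only $\mathrm{poly}(b)$ layers. They gain root mean square error at most $\mathrm{poly}(b)\beta\le1/20$. For each class, the last layer outputs $\sqrt N$ times their average, which is a map of norm 1. The logit of $y$ is then at least $(0.9-\beta)\sqrt N$, and every other logit is at most $(0.1+\beta)\sqrt N$. Every $\beta$-noisy run therefore predicts $y$.

**The radii.** We have built a $B$-bounded saturating network of depth $\mathrm{poly}(S,k,1/r)$, with $B=\mathrm{poly}(b)$ and $\beta=r/\mathrm{poly}(b)$. Lemma 2 gives a ReLU network of width $m\le N\,\mathrm{poly}(b)$ that tolerates perturbations of spectral norm $r/\mathrm{poly}(b)$ in all layers at once.

If $\|\Delta\|_*\le\epsilon\|W^l\|_*$, then the norm bounds of Lemma 2 give
$$\|\Delta\|_\sigma\le\begin{cases}m\|\Delta\|_{\max}=O(\epsilon B\sqrt{m\log m}),&*=\max,\\ \|\Delta\|_F=O(\epsilon B\sqrt m),&*=F,\\ O(\epsilon B),&*=\sigma.\end{cases}$$
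The network is therefore robust at the radii
$$\epsilon_{\max}=\epsilon_F=\frac r{\sqrt N\,\mathrm{poly}(b)},\qquad\epsilon_\sigma=\frac r{\mathrm{poly}(b)}.$$

The exponents hidden in $\mathrm{poly}(b)$ are absolute, and $k'\le6k^{1+1/u}$. By (2), we can choose $p$ close to 2 and $u$ large so that $N=O(k^{1+\eta/2})$ and $\mathrm{poly}(b)=O(k^{\eta/2})$, with constants depending only on $\eta$. This gives the width and the radii stated in Theorem 3. ∎
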